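\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\hX}{\hat{X}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\hV}{\hat{V}}
\newcommand{\hS}{\hat{S}}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\Re}{\mathbb{R}}

\begin{document}
\title{The limits of perfect clustering for degree-corrected blockmodel
graphs via adjacency spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyzinski, Sussman, Tang, Athreya and Priebe showed that $K$-means,
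applied to the adjacency spectral embedding projected onto the sphere,
clusters a degree-corrected stochastic blockmodel perfectly when the
smallest degree parameter is large enough. We determine how small this
parameter can be. With no other assumption on the degrees, the threshold
has order $n^{-1/4}$, and for two equal blocks at angle $\theta$ it is
asymptotic to $(2/n)^{1/4}/\sin\theta$. When the signal eigenvalues
dominate the noise, the threshold has order $(\log n/n)^{1/3}$, and we
find its constant for any number of blocks. Both thresholds are far
above the optimal scale $(\log n/n)^{1/2}$, which the same algorithm
reaches if suitably chosen edges are first deleted.
\end{abstract}

\section{Introduction}

In social, biological and information networks, the members of one
community can have degrees that differ by orders of magnitude. The
degree-corrected stochastic blockmodel \cite{KN} describes this by
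giving each vertex $i$ a parameter $c_i$ that scales all of its edge
probabilities. A standard way to find the communities is to embed the
graph by its leading eigenvectors, normalize each embedded point to
cancel $c_i$, and cluster the normalized points \cite{Jin,LR,QR}.

Lyzinski et al.\ \cite[Theorem 4.3]{LSTAP} proved that this procedure,
run on the adjacency spectral embedding with mean square error
clustering, can classify every vertex correctly. Their theorem needs a
lower bound on $\cmin=\min_i c_i$. To cover all choices of the remaining
parameters in a graph on $n$ vertices, it needs $\cmin\gg n^{-1/16}$.
In this paper we ask how far that bound can be lowered, and we answer
the question in three settings:
\begin{itemize}
\item for arbitrary degree parameters the threshold has order
$n^{-1/4}$, and the obstruction is one dense block
(Theorem~\ref{t:main});
\item when the eigenvalues of the edge probability matrix dominate the
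noise, it has order $(\log n/n)^{1/3}$, and the obstruction is a small
set of hubs (Theorem~\ref{t:hubs});
\item and if the graph may be thinned before it is embedded, then
$\cmin\gg(\log n/n)^{1/2}$ suffices (Theorem~\ref{t:thin}).
\end{itemize}
We obtain the exact constant for two blocks in the first setting, and
for any number of blocks in the second.

Sufficient conditions for perfect clustering have improved considerably
since \cite{LSTAP}. Su, Wang and Zhang \cite{SWZ} treat regularized
Laplacians. Jin, Ke and Luo \cite{JKL} treat ratios of adjacency
eigenvectors when the blocks have comparable total weight, and a
condition of the same type as (C2) below appears in their work. Liu,
Wang and Wang \cite{LWW} allow unbalanced blocks and use a modified
$K$-means step. Sharp analyses of spectral clustering are available for
blockmodels without degree correction \cite{AFWZ,Zhang}. On the negative
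side, it is well known that vertices of high degree can capture the
leading adjacency eigenvectors \cite{MP,GLM}, which motivates
normalizing the matrix first \cite{DHM,KW}. To our knowledge, the
worst-case threshold for the procedure of \cite{LSTAP} had not been
identified, even in order.

Our main technical tool is an expansion of each embedded point whose
error is small relative to that point's own length
(Lemma~\ref{l:rows}). It involves no condition number, and it remains
valid when the noise is almost as large as the smallest signal
eigenvalue. Its proof combines the resolvent representation of outlying
eigenvectors (see, e.g., \cite{BGN}) with the leave-one-out method of
Abbe, Fan, Wang and Zhong \cite{AFWZ}. When the noise is small, the
expansion shows that the procedure is a weighted vote among the
neighbors of each vertex (Lemma~\ref{l:vote}).

We note that our lower bounds concern the procedure of \cite{LSTAP}.
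Methods that refine a spectral estimate are known to attain optimal
error rates under degree correction \cite{GMZZ}, and the graphs in our
examples are easy to cluster by other means.

\section{Setting and main theorem}

We first recall the model, the embedding and the clustering procedure.
We then state our main results and describe the two extremal examples.

\subsection{Degree-corrected blockmodels and the adjacency spectral
embedding}

Fix $K\ge2$, positive proportions $\pi_1,\dots,\pi_K$ summing to one,
and linearly independent unit vectors $y_1,\dots,y_K\in\Re^K$ with
$B_{kl}:=y_k^\top y_l>0$ for all $k,l$.

\begin{definition}[Degree-Corrected Stochastic Blockmodel (DCSBM)]
Let $\tau:[n]\to[K]$ have block sizes $n_k=(\pi_k+o(1))n$, and let
$c_1,\dots,c_n\in(0,1]$. Let $X\in\Re^{n\times K}$ have rows
$X_i^\top=c_iy_{\tau(i)}^\top$, and put $P=XX^\top$. The adjacency
matrix $A$ is symmetric with zero diagonal, and its entries above the
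diagonal are independent with $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$.
We write $E=A-P$.
\end{definition}

\begin{remark}
Both $\tau$ and the $c_i$ are deterministic and may depend on $n$ in any
way. In \cite{LSTAP} the value $c_i=1$ is excluded. This makes no
difference, since for each $n$ the law of $A$ is continuous in the
$c_i$.
\end{remark}

\begin{definition}[Adjacency Spectral Embedding (ASE)]
Let $z_1\ge\dots\ge z_K$ be the $K$ largest eigenvalues of $A$, with
orthonormal eigenvectors $\hV=[v_1,\dots,v_K]$, and let
$\hS=\mathrm{diag}(z_1,\dots,z_K)$. The embedding is
$\hX=\hV\hS^{1/2}$, and its rows are $\hX_i^\top$.
\end{definition}

The $z_k$ are positive on all the events we consider.

\subsection{Clustering}

\begin{definition}[Spherical Mean Square Error (MSE) Clustering]
Let $\hY_i=\hX_i/\|\hX_i\|$, or any unit vector if $\hX_i=0$. The
clustering $\hat\tau:[n]\to[K]$ and its centroids
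$\hat m_1,\dots,\hat m_K$ jointly minimize
$\sum_i\|\hY_i-\hat m_{\hat\tau(i)}\|^2$. We write $\Err$ for the number
of $i$ with $\hat\tau(i)\ne\tau(i)$, minimized over renumberings of the
clusters. The clustering is \emph{perfect} if $\Err=0$.
\end{definition}

This is the procedure of \cite[Section 4]{LSTAP}. Our results hold
however ties are broken.

\subsection{Main theorems}

The Euclidean and spectral norms are both written $\|\cdot\|$. An event
holds with high probability (w.h.p.) if its probability tends to one.
Bounds written with $O,o,\gtrsim,\asymp$ or a generic constant $C$ are
uniform in the vertex $i$, and hold w.h.p.\ when they concern random
quantities. Constants may depend on the $y_k$, the $\pi_k$ and the fixed
numbers in the hypotheses. All results apply equally along subsequences
of $n$. We use the following quantities:
\begin{itemize}
\item $\cmin$ and $\cmax$ are the smallest and largest degree
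parameters;
\item $\Delta=\max_i\sum_{j\ne i}P_{ij}$ is the largest expected degree;
\item $N_k=\sum_{\tau(j)=k}c_j^2$ is the weight of block $k$;
\item $\lambda$ is the smallest nonzero eigenvalue of $P$;
\item $D=\cmin\lambda/(\cmax\log n)$.
\end{itemize}
The nonzero eigenvalues of $P$ are those of the matrix
$(\sqrt{N_kN_l}\,B_{kl})_{k,l}$. Hence $\lambda\le\min_kN_k$ and
$\lambda\asymp\min_kN_k\gtrsim n\cmin^2$.

Our first result identifies the rule that the procedure follows.

\begin{lemma}\label{l:vote}
Suppose that $\Delta=o(\lambda^2)$, $\lambda/\log n\to\infty$ and
$\liminf D>0$. Put
\[
T_{ik}=\frac1{N_k}\sum_{\tau(j)=k}c_jA_{ij}.
\]
Then w.h.p.\ the clusters can be numbered so that, for every vertex $i$,
\[
T_{i,\hat\tau(i)}\ge\max_kT_{ik}-o(c_i).
\]
\end{lemma}

\begin{remark}
The mean of $T_{ik}$ is $(1+o(1))c_iB_{\tau(i)k}$, which is largest at
$k=\tau(i)$. However, neighbor $j$ votes with weight $c_j$, so a few
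neighbors of high degree can outvote all the others.
\end{remark}

We also obtain a sufficient condition that needs neither distinct
eigenvalues nor any balance among the $N_k$.

\begin{theorem}\label{t:suff}
There is a constant $\delta_0>0$ such that the clustering is perfect
w.h.p.\ whenever
\begin{itemize}
\item[\bf(C1)] $\Delta\le\delta_0\lambda^2$, and
\item[\bf(C2)] $D\to\infty$.
\end{itemize}
\end{theorem}

Our main theorem gives the threshold when nothing is assumed about the
degree parameters except a lower bound. Define
\[
a_0=\max_k\frac{\pi_k^{1/4}}
{\bigl(\sum_{l\ne k}\pi_l(1-B_{kl}^2)\bigr)^{1/2}}.
\]

\begin{theorem}[Arbitrary degree parameters]\label{t:main}
\leavevmode
\begin{itemize}
\item[(i)] For every $a\in(0,a_0)$ there are degree parameters with
$\cmin=an^{-1/4}$ for which $\Err\gtrsim n$ w.h.p.
\item[(ii)] There is a constant $a_1$ such that the clustering is
perfect w.h.p.\ for every sequence of degree parameters with
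$\liminf n^{1/4}\cmin>a_1$.
\item[(iii)] If $K=2$, then (ii) holds with $a_1=a_0$. With
$B_{12}=\cos\theta$, the sharp threshold is therefore
\[
\cmin=\frac{\max(n_1,n_2)^{1/4}}{\min(n_1,n_2)^{1/2}\,\sin\theta}.
\]
\end{itemize}
\end{theorem}

The threshold contains no logarithm. For $K=2$, the worst-case number of
errors jumps from zero to order $n$ as it is crossed.

\begin{example}[One dense block]\label{ex:dense}
Let $c_i=1/\sqrt2$ in block 1 and $c_i=\eps$ elsewhere, with
$\eps\to0$. Then $\Delta\asymp n$ and $\lambda\asymp n\eps^2$. The
hypothesis of \cite[Theorem 4.3]{LSTAP} implies
$\cmin\gtrsim\Delta^3\lambda^{-7/2}\log n$, which here forces
$\eps\gg n^{-1/16}$.

Block 1 is a $G(n_1,1/2)$ graph, whose noise eigenvalues extend up to
$\sqrt{n_1}$. At $\eps\asymp n^{-1/4}$ they overtake the second
eigenvalue of $P$, and we will show that the clustering then fails.
Every vertex still has degree at least of order $n^{3/4}$. Part (iii)
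says that, for two blocks with the larger one dense, no choice of degree
parameters is asymptotically worse.
\end{example}

\begin{example}[Hubs]\label{ex:hubs}
In two of the blocks, give $c_i=1$ to a number of vertices of order
$n\eps^2$, and let $c_i=\eps$ elsewhere. Now $\Delta\asymp n\eps$ and
every $N_k$ has order $n\eps^2$, so the hypothesis of \cite{LSTAP}
forces $\eps\gg n^{-1/10}$. An ordinary vertex has about $n\eps^2$
neighbors. Only about $n\eps^3$ of them are hubs, but these carry a
fixed share of its vote. Errors therefore appear when $n\eps^3$ has
order $\log n$, as we show in Section~\ref{s:hubs}.
\end{example}

\section{Proof of Theorem~\ref{t:main}}

We begin with the known results that we use. We then prove two lemmas,
deduce Theorem~\ref{t:suff} and Lemma~\ref{l:vote}, and turn to the
main theorem.

\begin{proposition}\label{p:known}
\leavevmode
\begin{itemize}
\item[(a)] \textup{\cite[Section 4]{LvHY}} Let $M$ be a symmetric
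$n\times n$ matrix whose entries on and above the diagonal are
independent, centered and bounded by one in absolute value. Let
$\sigma^2=\max_i\sum_j\Ex M_{ij}^2$. For each fixed $\delta>0$, w.h.p.\
$\|M\|\le(2+\delta)\sigma+C_\delta\sqrt{\log n}$.
\item[(b)] \textup{(Bennett and Bernstein, \cite[Chapter 2]{BLM})} Let
$U$ be a sum of independent centered variables bounded by $b$ in
absolute value, with $\Ex U^2\le\sigma^2$. Then
\[
\Pr(|U|>t)\le2\exp\Bigl(-\frac t{2b}
\log\Bigl(1+\frac{tb}{\sigma^2}\Bigr)\Bigr),
\]
and $|U|\le C(\sigma\sqrt{\log n}+b\log n)$ with probability at least
$1-n^{-10}$.
\item[(c)] \textup{(Wigner, \cite[Theorem 2.1.1]{AGZ})} Let $M$ be a
symmetric $m\times m$ matrix with zero diagonal and independent uniform
$\pm\frac12$ entries above it. The empirical spectral distribution of
$M/\sqrt m$ converges weakly, in probability, to the semicircle law on
$[-1,1]$.
\end{itemize}
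\end{proposition}

The diagonal of $E$ is deterministic and has norm at most one, so the
bound in (a) applies to $E$ as well.

The first lemma is the pigeonhole argument of \cite{LSTAP}.

\begin{lemma}\label{l:kmeans}
Suppose that $\sum_i\|\hY_i-m_{\tau(i)}\|^2\le n\delta^2$ for some
points $m_1,\dots,m_K$, and put $\delta'=2\delta\sqrt{n/\min_kn_k}$. If
the $m_k$ are more than $2\delta'$ apart, then the centroids can be
numbered so that $\|\hat m_k-m_k\|\le\delta'$ for all $k$.
\end{lemma}

\begin{proof}
By optimality, $\sum_i\|\hY_i-\hat m_{\hat\tau(i)}\|^2\le n\delta^2$.
Hence $\sum_i\|m_{\tau(i)}-\hat m_{\hat\tau(i)}\|^2\le4n\delta^2$, and
each of the $K$ disjoint closed balls of radius $\delta'$ about the
$m_k$ contains a centroid.
\end{proof}

We will also use that each $\hY_i$ is assigned to a nearest centroid,
and that
\begin{equation}\label{e:proj}
\|\hY_i-y\|\le2\|\hX_i/c_i-y\|\quad\text{for every unit vector }y.
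\end{equation}

Let $f_k\in\Re^n$ have entries $c_j1\{\tau(j)=k\}$, and let
$u_k=f_k/\sqrt{N_k}$. The $u_k$ form an orthonormal basis of the column
space of $X$. Put
\[
R(z)=(I-E/z)^{-1},\qquad W=[w_1,\dots,w_K]=X^\top\hV\hS^{-1/2}.
\]

\begin{lemma}\label{l:rows}
Suppose that $\lambda/\log n\to\infty$, that $\liminf D>0$, and that
$\|E\|\le\zeta\lambda$ w.h.p.\ for a deterministic sequence $\zeta>0$
with $\limsup\zeta<1$. Suppose also that $\zeta\to0$ or $D\to\infty$.
Then w.h.p.\ $z_K\ge(1-o(1))\lambda$ and, for all $i$ and $l$ and all
$h$ in the column space of $X$,
\begin{gather}
\|W^\top W-I\|\le\|E\|/z_K,\qquad\|Xw_l\|^2\le4z_l,\label{e:W}\\
|(Eh)_i|\le Cc_i\sqrt{\lambda/D}\,\|h\|,\label{e:Eh}\\
\hX_{il}=R(z_l)_{ii}\Bigl(X_i^\top w_l+\frac{(EXw_l)_i}{z_l}
+o(c_i)\Bigr).\label{e:rows}
\end{gather}
In particular, the middle term in \eqref{e:rows} is $O(c_iD^{-1/2})$.
\end{lemma}

\begin{proof}
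Each $u_k^\top Eu_l$ has bounded mean and variance, so w.h.p.\ all of
them are at most $\sqrt\lambda$ in absolute value. By the
Courant--Fischer theorem, $z_K\ge z_0:=\lambda-K\sqrt\lambda$. For
$z\ge z_0$ the ratio $\|E\|/z$ is bounded away from one. Thus $R(z)$ is
positive definite, $\|R(z)\|\le C$ and $\|R(z)-I\|\le C\zeta$. The same
holds when $E$ is replaced by a principal submatrix.

The bounds \eqref{e:W} follow from
\[
W^\top W=I-\hS^{-1/2}\hV^\top E\hV\hS^{-1/2},\qquad
Xw_l=Pv_l/\sqrt{z_l}=(z_lI-E)v_l/\sqrt{z_l}.
\]
The second identity also shows that the $l$th column of $\hX$ is
$R(z_l)Xw_l$.

The entries in row $i$ of $E$ have second moments at most $c_i\cmax$,
and $\|u_k\|_\infty\le\cmax/\sqrt\lambda$. Bernstein's inequality gives
\[
|(Eu_k)_i|\le C\bigl(\sqrt{c_i\cmax\log n}
+\cmax\lambda^{-1/2}\log n\bigr).
\]
Since $\cmax\log n\le c_i\lambda/D$, this proves \eqref{e:Eh}.

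For \eqref{e:rows}, fix $k$ and a deterministic $z\in[z_0,n]$. Let
$f=\min\{1,\sqrt{z/N_k}\}f_k$, so that $\|f\|\le\sqrt z$ and
$\|f\|_\infty\le\cmax$, and let $x=R(z)f$. A superscript $(i)$ on a
vector or on $E$ denotes deletion of index $i$. Let
$R^{(i)}=(I-E^{(i)}/z)^{-1}$, let $\xi_i$ be column $i$ of $E$ with its
$i$th entry deleted, and let $g_i=R^{(i)}f^{(i)}$. (Set $g_i=0$ if
$\|E^{(i)}\|>\zeta\lambda$.) Then $g_i$ is independent of $\xi_i$.
Solving $(I-E/z)x=f$ by block elimination gives
\begin{gather}
x_i=R(z)_{ii}\Bigl(f(i)+\frac{\xi_i^\top g_i}z\Bigr),\qquad
x^{(i)}=g_i+\frac{x_i}zR^{(i)}\xi_i,\label{e:schur}\\
\frac1{R(z)_{ii}}=1-\frac{E_{ii}}z
-\frac{\xi_i^\top R^{(i)}\xi_i}{z^2}.\label{e:diag}
\end{gather}
As $\|\xi_i\|\le\|E\|\le z$, the second identity in \eqref{e:schur}
gives $\|g_i\|_\infty\le C\|x\|_\infty$. Also $\|g_i\|\le C\sqrt z$.
Apply Bernstein's inequality to $\xi_i^\top g_i$ conditionally on
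$E^{(i)}$, and insert the result in the first identity. We obtain
\[
\|x\|_\infty\le C\cmax\Bigl(1+\sqrt{\frac{\log n}z}\Bigr)
+C\|x\|_\infty\frac{\log n}z.
\]
Since $z/\log n\to\infty$, it follows that $\|x\|_\infty\le C\cmax$.
Therefore, for all $i$,
\begin{equation}\label{e:g}
\|g_i-f^{(i)}\|_\infty\le C\cmax,\qquad
\|g_i-f^{(i)}\|\le C\zeta\sqrt z.
\end{equation}

For a given $i$, the event \eqref{e:g} is determined by $E^{(i)}$. Fix
$\delta>0$. By Bennett's inequality, the probability that \eqref{e:g}
holds and $|\xi_i^\top(g_i-f^{(i)})|>\delta c_iz$ is at most
\[
2\exp\Bigl(-\frac{\delta c_iz}{2C\cmax}
\log\Bigl(1+\frac\delta{C\zeta^2}\Bigr)\Bigr).
\]
Here $c_iz/\cmax\ge(1-o(1))D\log n$. Because $\zeta\to0$ or
$D\to\infty$, this probability is eventually below $n^{-10}$.

Take a union bound, for both concentration steps, over $i$, $k$ and a
grid of spacing $n^{-2}$ in $[z_0,n]$. When $\|E\|\le\zeta\lambda$, the
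function $z\mapsto\xi_i^\top(g_i-f^{(i)})/z$ is $C$-Lipschitz on this
interval. Moreover $\cmin\ge D\log n/n$, because $\lambda\le n\cmax^2$,
so the discretization error is $o(c_i)$. Since
$|E_{ii}f(i)|/z\le c_i/z$, we conclude that
\[
(R(z)f)_i=R(z)_{ii}\bigl(f(i)+(Ef)_i/z+o(c_i)\bigr)
\]
simultaneously for all $i$, $k$ and $z\in[z_0,n]$.

Finally, $Xw_l=\sum_k(y_k^\top w_l)f_k$, and \eqref{e:W} gives
$|y_k^\top w_l|\le2\min\{1,\sqrt{z_l/N_k}\}$. So $Xw_l$ is a bounded
linear combination of the $K$ vectors $f$ at $z=z_l$, and
\eqref{e:rows} follows.
\end{proof}

Let $Q$ be the orthogonal factor in the polar decomposition of $W$, so
that $\|W-Q\|\le\|W^\top W-I\|$.

\begin{proof}[Proof of Theorem~\ref{t:suff}]
Condition (C2) implies $\lambda/\log n\to\infty$. By (C1) and
Proposition~\ref{p:known}(a), we can apply Lemma~\ref{l:rows} with
$\zeta=4\sqrt{\delta_0}$, which we take to be at most $1/4$. Then
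$|R(z_l)_{ii}-1|\le2\zeta$ and $\|W-Q\|\le2\zeta$, so
$\|\hX_i-Q^\top X_i\|\le6\zeta c_i$ for all $i$. By \eqref{e:proj},
every $\hY_i$ is within $12\zeta$ of $Q^\top y_{\tau(i)}$. If $\delta_0$
is small enough, Lemma~\ref{l:kmeans} shows that $\hat m_{\tau(i)}$ is
the unique nearest centroid to $\hY_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:vote}]
Here Lemma~\ref{l:rows} applies with $\zeta\to0$. If $\Pi$ is the
orthogonal projection onto the column space of $X$, then
\[
XW\hS^{-1}-X(X^\top X)^{-1}W=-\Pi E\hV\hS^{-3/2}.
\]
The right side has norm $o(\lambda^{-1/2})$. Put
\[
Z=AX(X^\top X)^{-1}=X+EX(X^\top X)^{-1}.
\]
By \eqref{e:W}--\eqref{e:rows}, we have $\|Z_i\|\le Cc_i$ and
$\hX_i=Q^\top Z_i+o(c_i)$. Since $X^\top f_k=N_ky_k$, we also have
$Z_i^\top y_k=T_{ik}$.

Next, $\Ex\|Z_i-X_i\|^2\le Kc_i\cmax/\lambda\le Kc_i^2/(D\log n)$. By
Markov's inequality and \eqref{e:proj},
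$\sum_i\|\hY_i-Q^\top y_{\tau(i)}\|^2=o(n)$. Lemma~\ref{l:kmeans} then
gives $\hat m_k=Q^\top y_k+o(1)$. The $y_k$ are unit vectors, so
assignment to a nearest centroid implies
$\hY_i^\top Q^\top(y_{\hat\tau(i)}-y_k)\ge-o(1)$ for all $k$.
Multiplying by $\|\hX_i\|\le Cc_i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii) and (iii)]
If $\cmin\gtrsim n^{-1/4}$, then $\lambda\gtrsim\sqrt n$ and
$D\to\infty$. Also $\Delta/\lambda^2\le C/(n\cmin^4)$, so (ii) follows
from Theorem~\ref{t:suff}.

Now let $K=2$ and $\liminf n^{1/4}\cmin>a_0$. By Theorem~\ref{t:suff},
it suffices to treat a subsequence along which
$\Delta>\delta_0\lambda^2$ and, say, $N_2\le N_1$. Since $\Delta\le n$,
we then have $N_2\asymp\lambda\asymp\sqrt n$ and $\Delta\asymp n$. By
Cauchy--Schwarz, $\sum_{\tau(j)=2}c_j=O(n^{3/4})$. As
$\sum_jc_j\ge\Delta$, it follows that $N_1\asymp n$.

The variances in any row of $E$ sum to at most $n_1/4+O(n^{3/4})$, so
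$\|E\|\le(1+o(1))\sqrt{n_1}$. On the other hand,
\[
\lambda^{-1}\le\mathrm{tr}\,(X^\top X)^{-1}
=(N_1^{-1}+N_2^{-1})/\sin^2\theta,
\]
so $\lambda\ge(1-o(1))n_2\cmin^2\sin^2\theta\ge(1+\eta)\sqrt{n_1}$ for
some fixed $\eta>0$. Lemma~\ref{l:rows} therefore applies, and gives
\[
\hX_{il}=c_iR(z_l)_{ii}\bigl(y_{\tau(i)}^\top w_l+o(1)\bigr).
\]

Consider the first coordinate. Since $\|A-N_1u_1u_1^\top\|=o(n)$, we
have $z_1=(1+o(1))N_1$ and, for a suitable sign, $v_1=u_1+o(1)$. Thus
$w_1=y_1+o(1)$ and $R(z_1)_{ii}=1+o(1)$.

Consider the second coordinate, for which $z_2\asymp\sqrt n$. By
\eqref{e:W}, $N_1(y_1^\top w_2)^2\le4z_2$ and $\|w_2\|\asymp1$. Hence
$y_1^\top w_2=o(1)$ and, for a suitable sign of $v_2$,
$\alpha:=y_2^\top w_2$ is positive and of order one. Put
$\rho_i=R(z_2)_{ii}$. Because $R^{(i)}$ is positive definite,
\eqref{e:diag} gives $1-o(1)\le\rho_i\le C$. Consequently
\[
\frac{\hX_i}{c_i}=
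\begin{cases}
(1,0)+o(1)&\text{if }\tau(i)=1,\\
(\cos\theta,\ \alpha\rho_i)+o(1)&\text{if }\tau(i)=2.
\end{cases}
\]

By Bernstein's inequality, vertex $i$ has degree $O(nc_i)$, so
$\|\xi_i\|^2=O(nc_i)$. By \eqref{e:diag}, $\rho_i=1+o(1)$ whenever
$c_i\le n^{-1/8}$. This covers all but $N_2n^{1/4}=o(n)$ vertices of
block 2.

Let $\varphi=\arctan(\alpha/\cos\theta)$, which is bounded away from
zero. By Lemma~\ref{l:kmeans}, the centroids are $(1,0)+o(1)$ and
$(\cos\varphi,\sin\varphi)+o(1)$. Every point of block 1 has polar angle
$o(1)$, so it is nearer to the first. Every point of block 2 has polar
angle within $o(1)$ of some $t\in[\varphi,\pi/2]$. Since
$\cos(t-\varphi)-\cos t\ge2\sin^2(\varphi/2)$, it is nearer to the
second.
\end{proof}

Part (i) needs more than the loss of an eigenvector. The first
eigenvector survives, and it still distinguishes the dense block from
the rest. We must show that the noise eigenvectors scatter the projected
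points much more than they separate the blocks.

\begin{proof}[Proof of Theorem~\ref{t:main}(i)]
Number the blocks so that $k=1$ attains the maximum in $a_0$. Take
Example~\ref{ex:dense} with $\eps=an^{-1/4}$. Write $m=n_1$, and let $L$
be the set of vertices outside block 1. Let $\mu_1\ge\dots\ge\mu_K$ be
the nonzero eigenvalues of $P$, with orthonormal eigenvectors
$p_1,\dots,p_K$. Subtracting the rank one matrix $Xy_1y_1^\top X^\top$
from $P$ leaves a positive semidefinite matrix, whose trace bounds
$\mu_2$. So for some fixed $\eta>0$,
\begin{equation}\label{e:mu2}
\mu_2\le\eps^2\sum_{l\ge2}n_l(1-B_{1l}^2)\le(1-\eta)\sqrt m.
\end{equation}
Let $H$ agree with $E$ at the off-diagonal positions inside block 1 and
vanish elsewhere. By Proposition~\ref{p:known}(a),
\[
\|H\|\le(1+o(1))\sqrt m,\qquad\|E-H\|=O(\sqrt{n\eps}).
\]

\emph{Step 1: the first coordinate.} Both $A$ and $P$ are within
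$O(n\eps)$ of $\frac m2u_1u_1^\top$ in norm. Hence $z_1$ and $\mu_1$ are
$(1+o(1))m/2$ and, for suitable signs, $v_1$ and $p_1$ are
$u_1+O(\eps)$. By Bernstein's inequality, vertex $i$ has degree
$O(nc_i)$ and $(Au_1)_i=(1+o(1))c_iB_{1\tau(i)}\sqrt{m/2}$. By
Cauchy--Schwarz,
$|(A(v_1-u_1))_i|=O(\eps\sqrt{nc_i})=o(c_i\sqrt n)$. Therefore
\begin{equation}\label{e:first}
\hX_{i1}=(Av_1)_i/\sqrt{z_1}=(1+o(1))c_iB_{1\tau(i)}.
\end{equation}

\emph{Step 2: the other eigenvectors have small block sums.} Fix
$2\le l\le K$, and write $v=v_l$ and $z=z_l$. On block 1, the matrix
$A$ equals $H-\frac12I$ plus a positive semidefinite matrix.
Interlacing and Proposition~\ref{p:known}(c) give
$z\ge(1-o(1))\sqrt m$. Also $z\le\mu_2+\|E\|=O(\sqrt n)$.

We have $(z-\mu_k)p_k^\top v=p_k^\top Ev$ for every $k$, and
$p_k^\top u_1=O(\eps)$ for $k\ge2$. With \eqref{e:mu2}, this gives
\begin{equation}\label{e:pv}
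|p_1^\top v|\le\frac C{\sqrt n},\qquad
\max_{k\ge2}|p_k^\top v|\le
C\eps+\frac C{\sqrt n}\max_{k\ge2}|u_k^\top Ev|.
\end{equation}
For $k\ge2$ we have $Hu_k=0$, so $\|Eu_k\|=O(\sqrt{n\eps})$. Then
\eqref{e:pv} gives $v^\top Pv=o(\sqrt n)$, and hence
$v^\top Hv\ge(1-o(1))\sqrt m$.

Choose a deterministic $\omega\to0$ such that, w.h.p.\ and for all $l$,
$\|H\|\le(1+\omega^2)\sqrt m$ and $v^\top Hv\ge(1-\omega^2)\sqrt m$. Let
$\mathcal U$ be the span of the eigenvectors of $H$ with eigenvalue at
least $(1-\omega)\sqrt m$, and let $\Pi_{\mathcal U}$ be the orthogonal
projection onto it. These two inequalities give
$\|v-\Pi_{\mathcal U}v\|^2\le2\omega$. The vectors in $\mathcal U$ are
supported on block 1, and $\dim\mathcal U=o(n)$ by
Proposition~\ref{p:known}(c). Unlike $v$, the space $\mathcal U$ is
independent of the edges that meet $L$.

For $k\ge2$, the coordinates of $Eu_k$ in block 1 are independent and
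centered, with variance at most $\eps$. Thus
$\Ex[\|\Pi_{\mathcal U}Eu_k\|^2\mid H]\le\eps\dim\mathcal U$, and
\[
|u_k^\top Ev|\le\|\Pi_{\mathcal U}Eu_k\|+\sqrt{2\omega}\,\|Eu_k\|
=o(\sqrt{n\eps}).
\]
Now \eqref{e:pv} gives $p_k^\top v=o(\sqrt\eps)$ for all $k$. The
restriction of $p_1$ to $L$ has norm $O(\eps)$, so
$\|(Pv)_L\|=O(\eps\sqrt n)+o(\sqrt{n\eps})=o(\sqrt{n\eps})$. The rows of
$E$ indexed by $L$ are rows of $E-H$. From $zv=Pv+Ev$ we therefore get
\begin{equation}\label{e:vL}
\|zv_L-(E\Pi_{\mathcal U}v)_L\|=o(\sqrt{n\eps}).
\end{equation}
In summary,
\begin{equation}\label{e:small}
\|v_L\|=O(\sqrt\eps),\qquad u_k^\top v=o(\sqrt\eps)\text{ for all }k.
\end{equation}

\emph{Step 3: these eigenvectors are spread over $L$.} We claim that
w.h.p.
\begin{equation}\label{e:l1}
\|(Ex)_L\|_1\gtrsim n\sqrt\eps\quad\text{for all unit vectors }
x\in\mathcal U.
\end{equation}
We use a small-ball estimate and a net, as in \cite{LPRT}.

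For such an $x$, let $S=\{j:|x_j|>\sqrt\eps\}$, so that $|S|\le1/\eps$.
The diagonal entries of $H^2$ are at most $m/4$. By Hoeffding's
inequality, all its other entries are $O(\sqrt{n\log n})$. By
Gershgorin's theorem, the rows of $H$ indexed by $S$ form a matrix of
squared norm at most
\[
m/4+O(\eps^{-1}\sqrt{n\log n})=(1+o(1))m/4.
\]
Since $\|Hx-\sqrt m\,x\|\le\omega\sqrt m$, it follows that
$\|x_S\|\le\frac12+o(1)$. So, on an event determined by $H$, every unit
vector $x\in\mathcal U$ has $\sum_{j\notin S}x_j^2\ge\frac12$.

Condition on such an $H$, and fix $x$ and $i\in L$. Put $U=(Ex)_i$ and
$U'=\sum_{j\notin S}E_{ij}x_j$. Then $\Ex U^2\le\eps$,
$\Ex U'^2\gtrsim\eps$ and
$\Ex U'^4\le3\eps^2+\eps\sum_{j\notin S}x_j^4\le4\eps^2$. The
inequalities of Jensen and H\"older give
\[
\Ex|U|\ge\Ex|U'|\ge(\Ex U'^2)^{3/2}(\Ex U'^4)^{-1/2}\gtrsim\sqrt\eps.
\]
By the Paley--Zygmund inequality, $\Pr(|U|\ge\sqrt\eps/C)\ge1/C$. These
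events are independent over $i\in L$. So for a fixed $x$, the bound in
\eqref{e:l1} fails with probability at most $e^{-n/C}$.

A net of the unit sphere of $\mathcal U$ with a small fixed mesh has
$e^{o(n)}$ points. The map $x\mapsto\|(Ex)_L\|_1$ is Lipschitz with
constant $\sqrt n\|E-H\|=O(n\sqrt\eps)$. This proves \eqref{e:l1}.
Together with \eqref{e:vL}, it gives
\begin{equation}\label{e:spread}
\|v_L\|_1\gtrsim\sqrt{n\eps}.
\end{equation}

\emph{Step 4: the clustering.} Let
$\phi_i=(0,\hX_{i2},\dots,\hX_{iK})/\hX_{i1}$ and
$G_i=\hY_i-(1,0,\dots,0)$. Since $\hX_{i1}>0$,
\[
\|G_i\|\le\|\phi_i\|,\qquad
\|G_i-\phi_i\|=\sqrt{1+\|\phi_i\|^2}-1\le\|\phi_i\|^2.
\]
By \eqref{e:first}, $\sum_{\tau(i)=1}\|\phi_i\|^2=O(\sqrt n)=o(n\eps)$.
For $i$ in a block $k\ge2$ and for $l\ge2$,
\[
\phi_{il}=(1+o(1))\frac{\sqrt{z_l}}{\eps B_{1k}}\,v_l(i),
\qquad\text{where }\frac{\sqrt{z_l}}{\eps}\asymp\sqrt n.
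\]
By \eqref{e:small}, $\sum_i\|\phi_i\|^2=O(n\eps)=o(n\sqrt\eps)$. So
\eqref{e:small} and \eqref{e:spread} yield
\begin{equation}\label{e:G}
\sum_i\|G_i\|^2=O(n\eps),\quad
\max_k\Bigl\|\sum_{\tau(i)=k}G_i\Bigr\|=o(n\sqrt\eps),\quad
\sum_i|G_{i2}|\gtrsim n\sqrt\eps.
\end{equation}

Among partitions into at most $K$ classes $I_k$, the MSE clustering
maximizes
\[
\Gamma=\sum_k\frac1{|I_k|}\Bigl\|\sum_{i\in I_k}G_i\Bigr\|^2.
\]
Splitting the vertices by the sign of $G_{i2}$ gives
$\Gamma\ge n^{-1}(\sum_i|G_{i2}|)^2\gtrsim n\eps$. Now let
$\delta<\frac12\min_k\pi_k$. By \eqref{e:G} and Cauchy--Schwarz, any
partition with at most $\delta n$ errors has
$\Gamma\le(C\delta+o(1))n\eps$. If $\delta$ is a small enough constant,
no such partition is optimal.
\end{proof}

\section{Hubs}\label{s:hubs}

We now exclude Example~\ref{ex:dense} by assuming that
$\Delta=o(\lambda^2)$. This is weaker than the eigenvalue assumption of
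\cite{LSTAP}, which implies $\lambda\ge4\sqrt{\Delta\log n}$.

For $s>0$, let $r(s)$ be the unique real solution of
$\int_0^1e^{rx}\,dx=s$, and put $\psi(s)=(s-1)r(s)$. The function $\psi$
is continuous, and it is positive except at $s=1$. Define
\[
J=\min_{k\ne l}\ \min_{B_{kl}\le s\le1}
\bigl\{\pi_k\psi(s)+\pi_lB_{kl}\,\psi(s/B_{kl})\bigr\}>0.
\]

\begin{theorem}[Dominant signal]\label{t:hubs}
Fix $\beta>0$ and let $\eps=(\beta\log n/n)^{1/3}$.
\begin{itemize}
\item[(i)] If $\Delta=o(\lambda^2)$ and $\cmin\ge\eps$, then w.h.p.\
$\Err\le n^{1-\beta J+o(1)}$. In particular, the clustering is perfect
w.h.p.\ if $\beta J>1$.
\item[(ii)] If $0<\delta<1-\beta J$, then there are degree parameters in
$\{\eps,1\}$, with $\Delta=o(\lambda^2)$ and all $N_k$ of the same
order, for which w.h.p.\ $\Err\ge n^{1-\beta J-\delta}$.
\end{itemize}
The sharp threshold is therefore $\cmin=(\log n/(Jn))^{1/3}$.
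\end{theorem}

\begin{remark}
If $\cmin\ge\eps$ and the $N_k$ have the same order, then
$\Delta\le\sum_kN_k/\eps=O(\lambda^2/\log n)$. So the theorem also gives
the sharp threshold for blocks of comparable weight, with no eigenvalue
assumption. The equation $e^r-1=sr$ is Lundberg's equation from ruin
theory \cite{AA}. Choosing the worst number of hubs corresponds to
choosing the most likely time of ruin.
\end{remark}

The upper bound rests on a tail estimate that is uniform in the degree
parameters.

\begin{lemma}\label{l:tail}
Let $\eps$ be as in Theorem~\ref{t:hubs}, let $\cmin\ge\eps$, and put
$q=B_{\tau(i)l}$. For fixed $s>1$,
\[
\Pr(T_{il}\ge sqc_i)\le n^{-\beta\pi_lq\psi(s)+o(1)}.
\]
For fixed $0<s<1$, the same bound holds for $\Pr(T_{il}\le sqc_i)$.
\end{lemma}

\begin{proof}
Fix $t$ strictly between $0$ and $r(s)$, and apply Markov's inequality
to $\exp(tN_lT_{il})$. In both cases the probability is at most
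\[
\exp\Bigl(1-qc_i\sum_{\tau(j)=l}c_j^2\,\chi(c_j)\Bigr),\qquad
\chi(x)=t\Bigl(s-\frac{e^{tx}-1}{tx}\Bigr).
\]
The term $1$ accounts for the missing loop at $i$. By the choice of $t$,
the function $\chi$ is continuous and strictly positive on $[0,1]$, with
$\chi(0)=t(s-1)$. Treating $x\le\sqrt\eps$ and $x>\sqrt\eps$ separately,
we find
\[
\min_{\eps\le x\le1}x^2\chi(x)\ge(1-o(1))\,\eps^2t(s-1).
\]
The probability is thus at most
$\exp(1-(1-o(1))qn_l\eps^3t(s-1))$. Now let $t\to r(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hubs}]
(i) We have $\lambda\gtrsim n\eps^2$ and $D\gtrsim\beta$, so
Lemma~\ref{l:vote} applies. Number the clusters as in that lemma, and
fix $\eta>0$. If $\tau(i)=k$ and $\hat\tau(i)=l\ne k$, then
$T_{il}\ge T_{ik}-\eta c_i$. We bound the probability of this last
event.

Put $q=B_{kl}$, and take a finite grid in $[q,1]$ of mesh at most $\eta$
that contains both endpoints. Let $s$ be the largest grid point with
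$T_{il}\ge sc_i$, or let $s=q$ if there is none. On our event,
\begin{itemize}
\item $T_{il}\ge sc_i$, unless $s=q$; and
\item $T_{ik}\le(s+2\eta)c_i$, unless $s=1$.
\end{itemize}
The variables $T_{ik}$ and $T_{il}$ are independent. By
Lemma~\ref{l:tail}, each grid point $s$ contributes probability at most
\[
n^{-\beta\{\pi_k\psi(\min(1,s+2\eta))+\pi_lq\psi(s/q)\}+o(1)}.
\]
Sum over $s$, $l$ and $i$, apply Markov's inequality, and let
$\eta\to0$.

(ii) Choose $k\ne l$ attaining $J$, and put $q_k=1$ and $q_l=B_{kl}$. By
continuity, there are $0<s_k<1<s_l$ with
\[
q_ks_k<q_ls_l,\qquad
\beta\sum_{b\in\{k,l\}}\pi_bq_b\psi(s_b)<\beta J+\delta.
\]
For $b\in\{k,l\}$, put $r_b=r(s_b)$ and
$\kappa_b=(s_b-1)/(e^{r_b}-s_b)$. Since $s_b$ lies strictly between $1$
and $e^{r_b}$, we have $\kappa_b>0$. Using $e^{r_b}-1=s_br_b$, one
checks that
\begin{equation}\label{e:kappa}
\frac{1+\kappa_be^{r_b}}{1+\kappa_b}=s_b,\qquad
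\kappa_b(r_be^{r_b}-e^{r_b}+1)=\psi(s_b).
\end{equation}
Make $\lfloor\kappa_bn_b\eps^2\rfloor$ vertices of block $b$ into hubs,
with degree parameter $1$. Call all other vertices of the graph
ordinary, and give them degree parameter $\eps$. Then
$N_b=(1+\kappa_b+o(1))n_b\eps^2$, all blocks have weight of order
$n\eps^2$, and $\Delta=O(n\eps)=o(\lambda^2)$.

W.h.p., every ordinary vertex $i$ of block $k$ has
$(1+o(1))q_bn_b\eps^2$ ordinary neighbors in block $b$. Its number of
hub neighbors in block $b$ is binomial, with success probability
$q_b\eps$ and mean
\[
\nu_b=(1+o(1))\kappa_bq_bn_b\eps^3
=(\beta\pi_bq_b\kappa_b+o(1))\log n.
\]
Call $i$ \emph{bad} if this number equals $\lfloor e^{r_b}\nu_b\rfloor$
for both $b=k$ and $b=l$. By Stirling's formula and \eqref{e:kappa}, the
probability that $i$ is bad is
\[
\prod_b\exp\bigl(-(1+o(1))\nu_b(r_be^{r_b}-e^{r_b}+1)\bigr)
=n^{-\beta\sum_b\pi_bq_b\psi(s_b)+o(1)}.
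\]
For different $i$ these events involve disjoint sets of edges. So
w.h.p.\ there are at least $n^{1-\beta J-\delta}$ bad vertices.

By \eqref{e:kappa}, a bad vertex has $T_{ib}=(q_bs_b+o(1))\eps$ for
$b\in\{k,l\}$. Thus $T_{il}-T_{ik}\gtrsim\eps$, and Lemma~\ref{l:vote}
gives $\hat\tau(i)\ne k$. By the proof of (i), this numbering of the
clusters makes $o(n)$ errors. Every other numbering therefore makes
order $n$ errors, which completes the proof.
\end{proof}

\section{Thinning}

Both obstructions come from vertices with too many edges, and deleting
edges removes them. The following is a randomized form of degree
normalization \cite{DHM,GLM} that keeps the graph within the model.

Split the vertices at random into three parts of nearly equal size, and
do the following for each part $V$. For $i\notin V$, let $d_i$ be the
number of neighbors of $i$ in $V$, and let $d_*=\min_{i\notin V}d_i$.
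Keep each edge $ij$ with $i,j\notin V$ independently with probability
$d_*^2/(d_id_j)$. Apply the ASE and spherical MSE clustering to the
resulting graph on the complement of $V$. At the end, place two vertices
together if some run places them together.

\begin{theorem}[Thinned graph]\label{t:thin}
If $n\cmin^2/\log n\to\infty$, then this procedure recovers the blocks
exactly w.h.p.
\end{theorem}

\begin{proof}
Fix a part $V$, and put $S=\sum_{j\in V}c_j$ and $b=\min_{k,l}B_{kl}$.
Given the split, $\Ex d_i$ lies in $[bc_iS,c_iS]$, and
$c_iS\gtrsim n\cmin^2$. So w.h.p.\ $bc_iS/2\le d_i\le2c_iS$ for all
$i\notin V$. Also, w.h.p.\ the block proportions outside $V$ are
$\pi_k+o(1)$.

Condition on the split and on the edges that meet $V$. The thinned graph
is then a DCSBM with degree parameters $c_i'=c_id_*/d_i$. These are at
least $b\cmin/4$, and they are within a factor $4/b$ of one another.
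Hence its parameters satisfy $\Delta\asymp\lambda$ and
$D\asymp\lambda/\log n\to\infty$. Theorem~\ref{t:suff} holds for every
sequence of such parameters, so all three runs are perfect w.h.p. Every
pair of vertices appears in some run.
\end{proof}

No method can improve this scale. If all $c_i$ are equal and
$nc_i^2\le\frac12\log n$, then w.h.p.\ every block contains isolated
vertices.

\section{Discussion}

The requirement $\cmin\gg n^{-1/16}$ implicit in
\cite[Theorem 4.3]{LSTAP} can be relaxed to $\cmin\ge Cn^{-1/4}$, and no
further. When the signal dominates the noise, it can be relaxed to
$\cmin\ge(1+\eta)(\log n/(Jn))^{1/3}$ for any fixed $\eta>0$, and again
no further. Projection onto the sphere cancels a vertex's own degree
parameter, but it does not cancel those of its neighbors. For this
reason the procedure can fail on graphs whose minimum degree is
polynomial in $n$.

The two thresholds behave differently. At the first, for two blocks, the
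number of errors jumps from zero to order $n$ when $\lambda$ meets
$\|E\|$. For homogeneous noise, an outlying eigenvalue already appears
at $\lambda=\|E\|/2$ \cite{BGN}. In Example~\ref{ex:dense} the weak
signal and the strong noise occupy different vertices, so the signal has
to exceed the full norm of the noise. At the second threshold almost all
vertices are embedded accurately, and the exponent of the number of
errors varies continuously.

We have not determined the constant in Theorem~\ref{t:main} for
$K\ge3$. With two blocks, the factors $R(z_l)_{ii}$ in \eqref{e:rows}
can only push a point away from the wrong cluster, and this argument
does not extend to more blocks. We have also kept $K$, the block
proportions and the vectors $y_k$ fixed, and have assumed that $B$ has
full rank and positive entries. The thresholds without these assumptions
remain open.

\end{document}
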